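\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Arch}{\mathfrak{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\Oone}{\mathrm{O}_{\one}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
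\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Symmetry, Linearity, and Holomorphy:\\
The Three Obstructions to Universality in Deep Token-Mixing Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent analysis of representational collapse (Cirrincione, 2026)
proposed that choosing the components of a Transformer amounts to
choosing which symmetries to break, and asked for a groupoid that would
make this precise.
Symmetries certainly limit what a network can compute.
The proposal needs the converse: that nothing else does.
This paper determines exactly when the converse holds.

An architecture is taken to be an arbitrary set of twice continuously
differentiable components acting on $n$ tokens, connected by trainable
linear maps on the channels.
No MLP, pointwise activation or genericity is assumed.
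Each architecture has a \emph{symmetry groupoid}, and is called
\emph{symmetry-complete} if its networks approximate, uniformly on
compact sets, every continuous map that respects this groupoid.
The main theorem states that an architecture is symmetry-complete if and
only if it has no \emph{linear factor} and no \emph{holomorphic factor}.
Both conditions concern only the first two derivatives of the components
on their invariant subspaces.
The approximating networks need $2n+4$ channels beyond the input and
output, whatever the target and the accuracy.

Three consequences are drawn.
First, every architecture with biases and layer normalisation is
symmetry-complete, and an MLP adds nothing to what it can approximate.
Second, the expressive power of MLP-free linear, causal linear and
softmax attention follows from a short computation of derivatives.
Third, on ten or more tokens, a permutation-equivariant symmetry-complete
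architecture with biases has one of only three symmetry groups.
If it is irreducible, its universality on generating inputs is decided by
a single symmetry, the reflection of the tokens about their mean.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Dong et al.~\cite{dong} showed that pure self-attention drives all tokens
to a common value, and so raised the question of what each component of a
Transformer is for.
Cirrincione~\cite{cirrincione} suggested a general answer: a collapse is
a symmetry that the architecture has left intact, and a component is
needed when it breaks a symmetry that the task does not share.
That paper presents the principle as a working hypothesis and leaves the
construction of a unifying symmetry groupoid open.

\paragraph{Three gaps}
\textbf{(i)} What is the right notion of symmetry?
A group is too coarse.
A causal Transformer commutes with no non-trivial permutation of the
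tokens, yet it cannot compute every map.
Permutations are also too few, since linear attention commutes with a
continuous group of rotations that mix the tokens.

\textbf{(ii)} Is symmetry the only limitation?
Universality theorems usually fix a group in advance and use a token-wise
MLP to multiply and localise features.
A principle that decides \emph{which} components are needed cannot
presuppose one of them.

\textbf{(iii)} Which symmetries can occur?
The principle is of most use when the list to be checked is short.

\paragraph{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item \textbf{The symmetry groupoid} (\S\ref{sec:groupoid}):
  one object that records rank confinement, masking and symmetry for an
  arbitrary set of components.
\item \textbf{Symmetry Completeness Theorem} (\S\ref{sec:main}):
  the groupoid determines the uniformly approximable maps if and only if
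  there is no linear or holomorphic factor.
  A fixed width suffices.
\item \textbf{The role of each component} (\S\ref{sec:components}):
  in a symmetry-complete architecture, a new component adds expressive
  power exactly when it fails to respect the groupoid.
  This is applied to the MLP, layer normalisation, three kinds of
  attention and position gating.
\item \textbf{Three Groups Theorem} (\S\ref{sec:three}):
  the symmetry groups of permutation-equivariant symmetry-complete
  architectures with biases are classified for $n\ge10$.
\end{enumerate}

\paragraph{Relationship with Cirrincione (2026)}
The design principle of~\cite{cirrincione} is proved here as a statement
about approximation, together with its exact range of validity.
Two of the conclusions drawn there change.
The MLP turns out to be replaceable as a source of non-linear features.
The permutation and gauge symmetries of the heads act on parameters and
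leave the computed function unchanged, so they do not limit
approximation.
The groupoid constructed here accordingly acts on tokens only.

\section{Background}
\label{sec:background}

\paragraph{Notation}
Let $V=\R^n$, with one coordinate per token and the Euclidean norm.
A hidden state $X\in\R^{n\times d}$ is viewed as the $d$-tuple of its
columns, or \emph{channels}, so that $X\in V^d$.
The all-ones vector is $\one$, the entrywise product is $\odot$, and
$\bar x$ is the mean of the entries of $x$.

\begin{definition}[Architecture]
A \emph{component} is a $C^2$ map $F:V^r\to V$, where $r\ge0$ may depend
on $F$.
An \emph{architecture} $\Arch$ is any set of components.
It \emph{has biases} if it contains the constant $\one$.
\end{definition}

A layer with several output channels counts as several components.
Masks, positional encodings and internal weights are part of $F$; a layer
with trainable internal weights contributes one component for each of
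their values.
For $a\in V^r$, the \emph{Jacobian block} $\partial_iF(a)\in\End(V)$ is
the derivative in the $i$th argument.
The \emph{Hessian block} $\partial_i\partial_jF(a)$ is a bilinear map
$V\times V\to V$.

\begin{definition}[Network]
A \emph{network of width $w$} is a finite program on channels
$z_1,\dots,z_w\in V$.
The first $d$ channels initially hold the input $X$ and the others hold
zero.
Each instruction has the form
\[
  z_j\leftarrow l_0
  \qquad\text{or}\qquad
  z_j\leftarrow l_0+c\,F(l_1,\dots,l_r),
\]
where $F\in\Arch$, $c\in\R$ and the $l_i$ are real linear combinations of
the channels.
The output is read from $d'$ channels.
A map on a compact set $K\subset V^d$ is \emph{approximable} if it is a
uniform limit of networks on $K$.
\end{definition}

If every call is given a fresh channel, a network becomes an ordinary
residual stream, with a linear embedding, layers
$Z\mapsto Z+F(ZW_{\rm in})W_{\rm out}$ and a linear read-out.
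Unless stated otherwise, networks have one output channel.
The approximable maps $K\to V$ form a closed linear space $\cA$.
Finite differences converge locally uniformly, so
\begin{equation}
  F(a),\quad \partial_iF(a)u,\quad \partial_i\partial_jF(a)(v,u)\ \in\ \cA
  \qquad(a\in\cA^r,\ u,v\in\cA).
  \label{eq:closed}
\end{equation}

\paragraph{The consequences at a glance}
All architectures in the following table have biases, and $\Oone$ is the
group of orthogonal maps of $V$ that fix $\one$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{4.4cm}p{8cm}}
\toprule
\textbf{Components} & \textbf{Approximable continuous maps}\\
\midrule
Linear attention & The $\Oone$-equivariant maps; affine rank never grows\\
Causal linear attention & All causal maps\\
Softmax attention & The permutation-equivariant maps, away from constant
  sequences\\
Any mixers, with layer normalisation & All maps that respect the
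  groupoid, with or without an MLP\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}
\label{sec:related}

\paragraph{Universality with an MLP (Yun et al., 2020; Cheng et al., 2025)}
Yun et al.~\cite{yun} proved that Transformers approximate
permutation-equivariant maps in $L^p$.
Cheng et al.~\cite{cheng} gave a sufficient condition, token
distinguishability, for general mixers and a prescribed permutation
group.
Azizian and Lelarge~\cite{azizian} and Pacini et al.~\cite{pacini}
describe closures of equivariant networks through the inputs they
separate.
All of these rely on a token-wise non-linearity, which is the situation
of Proposition~\ref{prop:ln}.
Theorem~\ref{thm:main} dispenses with it and gives a condition that is
also necessary.

\paragraph{Universality without an MLP (Marcotte and Bruna, 2026)}
Hu et al.~\cite{hu} construct approximations from softmax attention and
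linear maps.
Marcotte and Bruna~\cite{marcotte} interpolate finite batches with
residual softmax attention, and observe that a causal mask makes the
update of the first token linear.
This is an instance of a linear factor.
Agrachev and Letrouit~\cite{agrachev} prove controllability for generic
equivariant vector fields.
Ni et al.~\cite{ni} showed that layer normalisation is a usable
non-linearity.

\paragraph{Affine and holomorphic activations}
Deep narrow perceptrons are universal for non-affine activations, under a
mild differentiability assumption~\cite{kidger}.
The use of channels as registers is borrowed from that work.
For complex-valued perceptrons, holomorphy is a further
obstruction~\cite{voigtlaender,geuchen}.
The present paper shows that, beyond symmetry, obstructions of these two
kinds account for every failure, however the components couple the
tokens.

\paragraph{Groupoids and two-point theorems}
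Symmetry groupoids were introduced for coupled cell networks by Stewart,
Golubitsky and Pivato~\cite{stewart}.
For interpolation on \emph{finite} sets, reduction to pairs of points and
the role of abelian factors (called linear here) are classical in
universal algebra~\cite{baker,hagemann}.
For uniform approximation, the closest predecessor is Kaplansky's
Stone--Weierstrass theorem for $C^*$-algebras of matrix-valued
functions~\cite{kaplansky}, which uses an associative product and an
adjoint.
Neither is available here.
The proof below takes the absorption of traces by alternating expressions
from the theory of polynomial identities~\cite{razmyslov}, and its gluing
step from the localisation of modules of continuous
functions~\cite{prolla}.
The uniform estimates of \S\ref{subsec:uniform} are what allow these
tools to be used across inputs at which the rank drops.

\section{The Symmetry Groupoid}
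\label{sec:groupoid}

\begin{definition}[Stable subspaces and ideals]
A linear subspace $A\subseteq V$ is \emph{stable} if $F(A^r)\subseteq A$
for all $F\in\Arch$.
A subspace $I\subseteq A$ is an \emph{ideal} of $A$ if
$\partial_iF(a)I\subseteq I$ for all $F$, all $i$ and all $a\in A^r$.
\end{definition}

A stable subspace is a rank defect that no choice of weights can repair.
Indeed, the values of all networks at $X$ form the smallest stable
subspace $\langle X\rangle$ containing the columns of $X$, so the largest
rank reachable from $X$ is $\dim\langle X\rangle$.
An ideal is a barrier to information, such as a mask.
Integrating along a segment shows that $I$ is an ideal exactly when every
component induces a map on $A/I$.
The Jacobian and Hessian blocks then descend to $A/I$ as well.
In particular,
\begin{equation}
  \partial_i\partial_jF(a)(v,u)\in I
  \quad\text{if } a\in A^r,\ u,v\in A,\text{ and $u$ or $v$ lies in } I.
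  \label{eq:hess}
\end{equation}

\begin{definition}[Symmetry groupoid]
\label{def:groupoid}
The \emph{objects} of the symmetry groupoid are the quotients $A/I$ of a
stable subspace by an ideal.
Its \emph{arrows} are the linear isomorphisms $\theta:A/I\to B/J$ that
commute with every component.
The arrows from $V$ to $V$ form the \emph{symmetry group} $G$.

A map $f:K\to V$ is \emph{equivariant} if, for all $X,Y\in K$:
\begin{itemize}[leftmargin=2.5em,itemsep=0pt]
\item[\textbf{E1}] $f(X)\in A$ whenever $A$ is stable and $X\in A^d$;
\item[\textbf{E2}] $\theta(f(X)+I)=f(Y)+J$ whenever $X\in A^d$,
  $Y\in B^d$, and $\theta:A/I\to B/J$ is an arrow that sends the class
  of each column of $X$ to that of the corresponding column of $Y$.
\end{itemize}
A map into $V^{d'}$ is equivariant if each of its channels is.
\end{definition}

The equivariant maps form a closed linear space that contains the columns
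of the input and is closed under the components.
Hence every approximable map is equivariant.

\begin{proposition}[Two-input test]
\label{prop:pair}
Let $\Gamma_{X,Y}=\{(g(X),g(Y)): g\text{ a network}\}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item A map $f$ is equivariant if and only if
  $(f(X),f(Y))\in\Gamma_{X,Y}$ for all $X,Y\in K$.
\item The space $\Gamma_{X,Y}$ is spanned by the channels of a single
  network with at most $2n$ calls to components.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the components act on both factors of $V\times V$.
Then $\Gamma=\Gamma_{X,Y}$ is the smallest stable subspace containing the
pairs of corresponding columns.

(i) The condition is sufficient because networks are equivariant.
For necessity, let $A,B$ be the projections of $\Gamma$, and put
$I=\{u:(u,0)\in\Gamma\}$ and $J=\{u:(0,u)\in\Gamma\}$.
Differentiating a component inside $\Gamma$ along $(u,0)$ or $(0,u)$
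shows that $I$ and $J$ are ideals of $A$ and $B$.
Modulo $I\times J$, the space $\Gamma$ is the graph of an arrow
$A/I\to B/J$.
Conditions E1 and E2 for this arrow say that $(f(X),f(Y))\in\Gamma$.

(ii) While the span of the pairs computed so far is not stable, one more
call enlarges it, and $\dim\Gamma\le2n$.
\end{proof}

\begin{remark}[Why a group is not enough]
Mask the attention of a Transformer without positional encodings by a
connected graph that has no non-trivial automorphism.
No non-trivial permutation commutes with this attention, but $\R\one$ is
stable, so constant sequences remain constant.
This collapse is recorded by the objects of the groupoid.
\end{remark}

\section{The Symmetry Completeness Theorem}
\label{sec:main}

\subsection{Statement}

\begin{definition}[Linear and holomorphic factors]
\label{def:factor}
A \emph{factor} of a stable subspace $A$ is a quotient $I/J$, where
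$J\subsetneq I$ are ideals of $A$ with no ideal strictly between them.
The factor is
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item \emph{linear} if $\partial_i\partial_jF(a)(I,I)\subseteq J$ for all
  $F,i,j$ and $a\in A^r$;
\item \emph{holomorphic} if some $\iota\in\End(I/J)$ with $\iota^2=-1$
  commutes with $\partial_iF(a)$ for all $F,i$ and $a\in A^r$.
\end{itemize}
The subspace $A$ is \emph{regular} if it has no factor of either kind.
\end{definition}

An architecture is \emph{symmetry-complete} if, for every $d$ and every
compact $K\subset V^d$, each continuous equivariant map on $K$ is
approximable.

\begin{theorem}[Symmetry Completeness Theorem]
\label{thm:main}
An architecture is symmetry-complete if and only if all its stable
subspaces are regular.
More precisely:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item Let $K\subset V^d$ be compact and assume
  \begin{itemize}[leftmargin=2em]
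  \item[\textbf{\upshape H}] every stable subspace that contains the
    columns of some $X\in K$ is regular.
  \end{itemize}
  Then a continuous map $K\to V^{d'}$ is approximable if and only if it
  is equivariant.
  Networks of width $d+d'+2n+4$ suffice.
\item If some stable subspace is not regular, there are $d\le n+1$, a
  compact $K\subset V^d$ and a continuous equivariant map $K\to V$ that
  is not approximable.
\end{enumerate}
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:pair}, part~(a) says that a continuous target
can be approximated on all of $K$ as soon as it can be fitted on any two
inputs.
If $K$ is finite the fit is exact, because the networks then form a
finite-dimensional linear space.
For $n=1$, with multiplication and a bias as components, part~(a) is the
theorem of Weierstrass.
\end{remark}

The proof of~(a) approximates the target on the quotients $A/I$ in order
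of increasing dimension.
Determinants provide corrections that vanish on all smaller quotients,
and traces provide a partition of unity with which to glue them.
Hypothesis H is in force until \S\ref{subsec:necessity}.

\subsection{Two uniform estimates}
\label{subsec:uniform}

A \emph{chart} is a triple $p=(X,A,I)$, where $X\in K\cap A^d$, $A$ is
stable and $I$ is an ideal of $A$.
Its \emph{dimension} is $\dim A/I$.
The \emph{value} of an equivariant map $f$ at $p$ is $f(X)+I\in A/I$,
with norm
\[
  |f|_p=\dist(f(X),I).
\]
Subspaces are topologised by their orthogonal projectors, so limits
preserve dimension.
The conditions defining a chart are closed.
Hence the set $\cP_m$ of charts of dimension $m$ is compact, and
$p\mapsto|f|_p$ is continuous if $f$ is.
An arrow \emph{links} the charts $(X,A,I)$ and $(Y,B,J)$ if it is as in
E2.

One observation is used twice.
If ideals $J\subsetneq I$ of $A$ satisfy
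$\partial_i\partial_jF(a)(I,I)\subseteq J$ for all $F,i,j$ and
$a\in A^r$, then $A$ has a linear factor: take a minimal ideal
$I'\subseteq I$ strictly containing $J$.

\begin{lemma}[Uniform angles and bounded arrows]
\label{lem:uniform}
There is a constant $C\ge1$, depending only on $\Arch$ and $K$, with the
following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item For all charts $(X,A,I)$ and $(X,A,J)$ and all $v\in V$,
  \[
    \dist(v,I\cap J)\le C\bigl(\dist(v,I)+\dist(v,J)\bigr).
  \]
\item Every arrow that links two charts has norm at most $C$ for the
  quotient norms.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).}
Otherwise there are such data $X_k,A_k,I_k,J_k$ and unit vectors
$v_k\perp I_k\cap J_k$ whose distances to $I_k$ and $J_k$ tend to zero.
Along a subsequence,
\[
  (X_k,A_k,I_k,J_k,I_k\cap J_k,v_k)\to(X,A,I,J,E,v).
\]
Then $X\in K\cap A^d$, $A$ is stable, and $I,J,E$ are ideals of $A$ with
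$E\subseteq I\cap J$.
The inclusion is strict, because the unit vector $v$ lies in $I\cap J$
and is orthogonal to $E$.
By~\eqref{eq:hess}, the Hessian blocks at points of $A_k^r$ send
$I_k\times J_k$ into $I_k\cap J_k$.
In the limit, those at points of $A^r$ send $I\times J$ into $E$.
The observation above, applied to $E\subsetneq I\cap J$, contradicts H.

\textbf{Part (ii).}
The inverse of a linking arrow is a linking arrow, so it suffices to
bound least singular values from below.
Suppose that $\theta_k$ links $(X_k,A_k,I_k)$ to $(Y_k,B_k,J_k)$ and has
least singular value $\delta_k\to0$.
Consider the stable subspaces
\[
  \Gamma_k=\{(a,b)\in A_k\times B_k:\ \theta_k(a+I_k)=b+J_k\}
\]
of $V\times V$.
By the definition of $\delta_k$,
\begin{equation}
  \dist(a,I_k)\le\|b\|/\delta_k\qquad\text{for }(a,b)\in\Gamma_k .
  \label{eq:sing}
\end{equation}
Choose $(v_k,v_k')\in\Gamma_k$ with $v_k\perp I_k$, $\|v_k\|=1$ and
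$\|v_k'\|=\delta_k$.
Pass to a subsequence along which $X_k,Y_k,\Gamma_k,I_k,v_k$ converge to
$X,Y,\Gamma,I,v$.
Let $A$ be the first projection of $\Gamma$.
It is stable, it contains the columns of $X$, and $I$ is an ideal of it.
Define the subspace
\[
  W=\bigl\{\lim w_k:\ (w_k,w_k')\in\Gamma_k,\ (w_k)\text{ converges},\
  \|w_k'\|=O(\delta_k)\bigr\}.
\]
Then $I\subseteq W\subseteq A$ and $v\in W\setminus I$.

Given $a\in A^r$, choose a convergent sequence
$(a_k,b_k)\in\Gamma_k^r$ with $a_k\to a$.
Let $u,w\in W$, with sequences $(u_k,u_k')$ and $(w_k,w_k')$ as in the
definition of $W$.
Since $\Gamma_k$ is stable, it contains the pairs
\begin{gather*}
  \bigl(\partial_iF(a_k)w_k,\ \partial_iF(b_k)w_k'\bigr),\\
  \bigl(\partial_i\partial_jF(a_k)(w_k,u_k),\
        \partial_i\partial_jF(b_k)(w_k',u_k')\bigr).
\end{gather*}
The second entry of the first pair is $O(\delta_k)$, so $W$ is an ideal
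of $A$.
The second entry of the second pair is $O(\delta_k^2)$, so
\eqref{eq:sing} gives $\partial_i\partial_jF(a)(w,u)\in I$ in the limit.
The observation, applied to $I\subsetneq W$, again contradicts H.
\end{proof}

Call a chart $p=(X,A,I)$ \emph{primitive} if the values of networks at
$p$ fill $Q=A/I$, and $Q$ has exactly one minimal non-zero ideal.
That ideal is denoted by $N$.
Every non-zero ideal of $Q$ contains it.

\begin{lemma}[Non-primitive charts]
\label{lem:reduce}
Let $m\ge1$ and $\varepsilon\ge0$.
If $f$ is equivariant and $|f|_p\le\varepsilon$ on all charts of
dimension less than $m$, then $|f|_p\le2C\varepsilon$ on all
non-primitive charts of dimension $m$.
\end{lemma}

\begin{proof}
If the networks do not fill $A/I$, then $(X,\langle X\rangle+I,I)$ is a
chart of smaller dimension on which $f$ has the same norm.
If $A/I$ has distinct minimal ideals $I_1/I$ and $I_2/I$, then
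$I_1\cap I_2=I$.
Apply Lemma~\ref{lem:uniform}(i) to the smaller charts $(X,A,I_1)$ and
$(X,A,I_2)$.
\end{proof}

\subsection{Determinants and traces}

A \emph{field} is a multilinear map on $V$, depending continuously on
$X\in K$, that is built as follows.
Start from the identity and the blocks $\partial_iF(a(X))$ and
$\partial_i\partial_jF(a(X))$, where $a$ is a tuple of networks.
Then compose, permute arguments, take linear combinations, and insert
networks into some of the arguments.
By~\eqref{eq:closed}, a field applied to elements of $\cA$ gives an
element of $\cA$.
By~\eqref{eq:hess}, a field induces a multilinear map on $A/I$ at every
chart $p=(X,A,I)$.

For a linear field $T$, let $\tr_pT$ be the trace of the induced map.
It equals the trace of the compression of $T$ to $A\cap I^\perp$, so it
is continuous in $p$.

\begin{lemma}[Probes]
\label{lem:probe}
Let $p$ be primitive and $\ell\in Q^*$.
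There is a bilinear field $B_\ell$ such that, at $p$,
\[
  B_\ell(v,u)=\ell(v)\,u\qquad(v\in Q,\ u\in N).
\]
It is a linear combination of fields
\begin{equation}
  (v,u)\mapsto T_1\,\partial_i\partial_jF(a)(T_2v,T_3u),
  \label{eq:monomial}
\end{equation}
where $T_1,T_2,T_3$ are products, possibly empty, of Jacobian blocks.
\end{lemma}

\begin{proof}
Let $M\subseteq\End(Q)$ be the unital algebra generated by the Jacobian
blocks at all points of $Q$.
Since networks fill $Q$, every such block, and every Hessian block on
$Q$, is induced by a field.

The algebra $M$ acts irreducibly on $N$, so its commutant there is a
finite-dimensional real division algebra.
Any such algebra other than $\R$ contains a square root of $-1$.
As the factor $N$ is not holomorphic, the commutant is $\R$.
By the density theorem~\cite{lam}, an irreducible algebra of real
matrices with commutant $\R$ is the full matrix algebra.
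Thus $M$ restricts onto $\End(N)$.

Restrict the maps~\eqref{eq:monomial} to $Q\times N$.
They take values in $N$, and span a subspace of $Q^*\otimes\End(N)$ that
is closed under left and right multiplication by $\End(N)$.
Multiplying by matrix units shows that this subspace is
$\Lambda\otimes\End(N)$ for some $\Lambda\subseteq Q^*$.
The freedom in $T_2$ makes the annihilator of $\Lambda$ invariant under
$M$, hence an ideal of $Q$.
This ideal does not contain $N$, because $N$ is not linear.
It is therefore zero, and $\Lambda=Q^*$.
\end{proof}

\begin{lemma}[Determinants and traces]
\label{lem:det}
Let $p\in\cP_m$ be primitive.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item For each $u_0\in N$ there are an alternating $m$-linear field
  $\Phi$ and networks $v_1,\dots,v_m$ such that $\Phi(v_1,\dots,v_m)$
  has value $u_0$ at $p$.
\item If $p'\in\cP_m$ is primitive and not linked to $p$, there is a
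  linear field $T$ with $\tr_pT\ne\tr_{p'}T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose a basis $\ell_1,\dots,\ell_m$ of $Q^*$ and a network $u$ with
value $u_0$ at $p$.
Put
\begin{equation}
  \Phi(v_1,\dots,v_m)=\sum_{\sigma\in\mathfrak S_m}\sgn(\sigma)\,
  B_{\ell_1}\bigl(v_{\sigma(1)},\cdots
  B_{\ell_m}(v_{\sigma(m)},u)\cdots\bigr).
  \label{eq:Phi}
\end{equation}
This field is alternating at every $X\in K$, and at $p$ it equals
$\det[\ell_i(v_j)]\,u_0$.
Take networks $v_j$ whose values at $p$ form the dual basis.

(ii) Let $Q'$ be the quotient of $p'$.
The pairs of values of networks at $p$ and $p'$ form a stable subspace
$\Delta\subseteq Q\times Q'$ that projects onto both factors.
As in Proposition~\ref{prop:pair}, $\{v:(v,0)\in\Delta\}$ is an ideal of
$Q$.
If it were zero, $\Delta$ would be the graph of a surjection $Q'\to Q$.
The dimensions being equal, this surjection would link the two charts.
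So the ideal contains $N$.

Choose a network $v$ whose value is zero at $p'$ and is a non-zero
element $v_0\in N$ at $p$.
Choose $\ell$ with $\ell(v_0)=1$, and let $T=B_\ell(v,\cdot)$.
On $Q'$ this field vanishes.
On $Q$ it takes values in $N$, by~\eqref{eq:hess}, and it is the identity
on $N$.
Hence $\tr_pT=\dim N$ and $\tr_{p'}T=0$.
\end{proof}

\subsection{Regularity is sufficient}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
It remains to approximate continuous equivariant maps, and this can be
done one output channel at a time.
The following claim is proved by induction on $m$.
\begin{quote}
For every continuous equivariant $f:K\to V$ and every $\varepsilon>0$,
there is $g\in\cA$ with $|f-g|_p\le\varepsilon$ on all charts of
dimension at most $m$.
\end{quote}
For $m=0$ take $g=0$ and use E1.
The case $m=n$ gives uniform approximation, since $(X,V,0)$ is a chart
for every $X\in K$.

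Let $m\ge1$.
After subtracting an element of $\cA$, assume that
$|f|_p\le\varepsilon$ on all charts of dimension less than $m$.
It is enough to find $h\in\cA$ that vanishes on those charts and
satisfies $|f-h|_p\le4C\varepsilon$ on $\cP_m$.

\textbf{Step 1 (a module of corrections).}
Fix a field $\Phi$ from Lemma~\ref{lem:det}(i) for each primitive
$p\in\cP_m$ and each $u_0\in N$.
Fix a field $T$ from Lemma~\ref{lem:det}(ii) for each pair of unlinked
primitive charts in $\cP_m$, and let $\cT$ be the set of these.
Let $\cJ\subseteq\cA$ be the span of the maps $\Phi(w_1,\dots,w_m)$,
where $\Phi$ is one of the fixed fields and each $w_i$ is a product,
possibly empty, of members of $\cT$ applied to the network $v_i$ that
accompanies $\Phi$.

An alternating $m$-linear map vanishes on a space of dimension less than
$m$.
So the elements of $\cJ$ vanish on all smaller charts.
By Lemma~\ref{lem:reduce}, they also vanish on the non-primitive charts
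of $\cP_m$.

On a space of dimension $m$, an alternating $m$-linear map is the
determinant times a fixed vector.
Hence, at every $p=(X,A,I)\in\cP_m$ and for every $T\in\cT$,
\begin{equation}
  (\tr_pT)\,\Phi(w_1,\dots,w_m)\equiv
  \sum_{i=1}^m\Phi(w_1,\dots,Tw_i,\dots,w_m)\pmod I .
  \label{eq:trace}
\end{equation}
Let $\cC$ be the unital real algebra of functions on $\cP_m$ generated by
the traces $p\mapsto\tr_pT$, $T\in\cT$.
By~\eqref{eq:trace}, for all $c\in\cC$ and $h\in\cJ$ some element of
$\cJ$ has the value $c(p)h(X)+I$ at every $p\in\cP_m$.

\textbf{Step 2 (approximation on one level set).}
Let $\tau(p)=(\tr_pT)_{T\in\cT}$, and let $Z=\tau(\cP_m)$, a compact
Hausdorff space in the product topology.
For each $z\in Z$ there is $h_z\in\cJ$ such that
\begin{equation}
  |f-h_z|_p\le2C\varepsilon\qquad\text{for all }p\in\tau^{-1}(z).
  \label{eq:local}
\end{equation}
Indeed, on non-primitive charts any element of $\cJ$ satisfies this
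bound, by Lemma~\ref{lem:reduce} and Step~1.
Suppose that $\tau^{-1}(z)$ contains a primitive chart $p=(X,A,I)$, and
write $N=I'/I$.
The chart $(X,A,I')$ has smaller dimension, so the value of $f$ at $p$
lies within $\varepsilon$ of some $u_0\in N$.
Choose $h_z\in\cJ$ with value $u_0$ at $p$.
Every other primitive chart $p'\in\tau^{-1}(z)$ is linked to $p$, by the
choice of $\cT$.
Since $f-h_z$ is equivariant, E2 and Lemma~\ref{lem:uniform}(ii) give
$|f-h_z|_{p'}\le C\varepsilon$.

\textbf{Step 3 (gluing).}
The set $\{p\in\cP_m:|f-h_z|_p\ge3C\varepsilon\}$ is compact.
By~\eqref{eq:local}, the complement $O_z$ of its image under $\tau$ is an
open neighbourhood of $z$.
Choose a finite subcover $O_{z_1},\dots,O_{z_s}$ of $Z$ and a subordinate
partition of unity $\psi_1,\dots,\psi_s$.
By convexity,
\[
  \dist\Bigl(f(X)-\sum_j\psi_j(\tau(p))\,h_{z_j}(X),\ I\Bigr)
  \le3C\varepsilon
\]
for all $p=(X,A,I)\in\cP_m$.
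The real Stone--Weierstrass theorem on $Z$ shows that each
$\psi_j\circ\tau$ is a uniform limit of elements of $\cC$.
Replace it by an element of $\cC$ so close that the bound becomes at most
$4C\varepsilon$.
By Step~1, the resulting sum agrees on $\cP_m$ with some $h\in\cJ$.
This completes the induction.

\textbf{Step 4 (width).}
Call a tuple of networks \emph{short} if it is computed by one program
with at most $2n$ calls.
Each network or tuple chosen in Lemmas~\ref{lem:probe}
and~\ref{lem:det} was prescribed at no more than two inputs.
By Proposition~\ref{prop:pair}(ii), all of them may be taken short.

A \emph{chain of level $1$} starts from a short network and applies
finitely many steps $u\mapsto\partial_iF(a)u$ with $a$ short.
A \emph{chain of level $e+1$} may also apply steps
$u\mapsto\partial_i\partial_jF(a)(w,u)$, with $a$ short and $w$ a chain of
level $e$.
Expand all the sums in~\eqref{eq:Phi} and in the probes into terms of the
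form~\eqref{eq:monomial}.
The arguments $w_i$ of Step~1 become linear combinations of chains of
level $2$, and the elements of $\cJ$ become linear combinations of chains
of level $3$.
The final approximant is a sum of such elements over $m=1,\dots,n$.

Evaluate the chains one after another and accumulate them in the $d'$
output channels.
This uses $d$ channels to keep the input, $2n$ to recompute each short
tuple when it is needed, one for the running value at each of the three
levels, and one to accumulate the finite difference that replaces a
derivative.
As the step of the finite differences tends to zero, the resulting
networks converge uniformly on $K$ to the approximant.
\end{proof}

\subsection{Regularity is necessary}
\label{subsec:necessity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $I/J$ be a linear or holomorphic factor of a stable subspace $A$, and
let $a_1,\dots,a_s$ be a basis of $A$.

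\textbf{Linear factor.}
Choose $u\in I\setminus J$ and put $X_t=(a_1,\dots,a_s,tu)$.
By the chain rule and induction on the number of instructions, every
network $g$ satisfies
\[
  \tfrac{d}{dt}g(X_t)\in I,\qquad \tfrac{d^2}{dt^2}g(X_t)\in J .
\]
Hence $g(X_0)-2g(X_1)+g(X_2)\in J$.
The map $f(X_t)=t^2u$ on $K=\{X_0,X_1,X_2\}$ violates this closed
condition, so it is not approximable.
Every map $X_t\mapsto(\alpha+\beta t)u$ is a linear combination of
columns.
So $f$ can be fitted on any two inputs and is equivariant by
Proposition~\ref{prop:pair}.

\textbf{Holomorphic factor.}
Replace $I$ by an ideal $I'\subseteq I$ that is minimal among those not
contained in $J$, and replace $J$ by $I'\cap J$.
The new factor is isomorphic to the old one, compatibly with the Jacobian
blocks.
Now every element of $I\setminus J$ generates the ideal $I$.

Choose $u\in I\setminus J$ and $u'\in I$ with $u'+J=\iota(u+J)$.
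For $z=x+\mathrm{i}y$ in the closed unit disc put
$X_z=(a_1,\dots,a_s,xu+yu')$, and let $K$ be the set of these inputs.
By the chain rule, the partial derivatives of $g(X_z)$ lie in $I$ for
every network $g$, and satisfy $\partial_yg=\iota\,\partial_xg$ in $I/J$.
Thus $g(X_z)-g(X_0)$ is holomorphic modulo $J$, and its mean over the
unit circle lies in $J$.
The map $f(X_z)=|z|^2u$ violates this closed condition.

For $z\ne z'$, the space $\Gamma_{X_z,X_{z'}}$ contains the diagonal of
$A\times A$ and a pair $(w,0)$ with $w\in I\setminus J$.
It therefore contains $I\times0$, and hence $(f(X_z),f(X_{z'}))$.
So $f$ is equivariant.
\end{proof}

\section{What Each Component Does}
\label{sec:components}

\subsection{The design principle}

\begin{corollary}[Components and symmetries]
\label{cor:design}
Let $\Arch$ be symmetry-complete.
Adding a component leaves the approximable maps unchanged if and only if
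that component is equivariant.
Two symmetry-complete architectures approximate the same maps if and only
if they have the same groupoid.
\end{corollary}

\begin{proof}
An equivariant component is approximable on every compact set, so its
calls can be replaced one by one.
A component that is not equivariant fails to be approximable on some set
of at most two inputs.
The second statement follows, because all components of $\Arch'$ are
equivariant for $\Arch$ exactly when the groupoid of $\Arch'$ contains
that of $\Arch$.
\end{proof}

Call $\Arch$ \emph{irreducible} if its Jacobian blocks have no common
invariant subspace other than $0$ and $V$.
Call an input $X$ \emph{generating} if $\langle X\rangle=V$.
If the components are analytic and one input in $V^d$ is generating, then
almost every input is, since the determinant of $n$ suitable networks is
a non-zero analytic function.
In this setting the groupoid reduces to the group.

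\begin{corollary}[Trichotomy]
\label{cor:tri}
For an irreducible architecture, at least one of the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item All components are affine.
\item All components are holomorphic for one complex structure on $V$.
\item On every compact set $K$ of generating inputs, the approximable
  maps are exactly the continuous maps with $f(\theta X)=\theta f(X)$
  whenever $\theta\in G$ and $X,\theta X\in K$.
\end{enumerate}
\end{corollary}

\begin{proof}
The only stable subspace that enters H is $V$, and its only factor is
$V/0$.
\end{proof}

\subsection{Layer normalisation and the MLP}

A component is \emph{token-wise} if it applies the same function
$\varphi:\R^r\to\R$ at every position.
The output channels of layer normalisation, on at least two channels and
with $\epsilon>0$, are token-wise, smooth and not affine.

\begin{proposition}[One token-wise non-linearity suffices]
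\label{prop:ln}
Suppose that $\Arch$ has biases and a non-affine token-wise component.
Its other components are arbitrary.
Then $\Arch$ is symmetry-complete.
Each stable subspace consists of the vectors that are constant on the
blocks of a partition of the tokens, each ideal is spanned by block
indicators, and each arrow is induced by a bijection between the blocks
that remain in the two quotients.
Every continuous token-wise map is approximable.
\end{proposition}

\begin{proof}
Choose $c\in\R^r$ and $i,j$ with
$\kappa=\partial_i\partial_j\varphi(c)\ne0$.
The entries of $a=(c_1\one,\dots,c_r\one)$ lie in every stable subspace,
and their classes are preserved by every arrow.
Moreover $\partial_i\partial_jF(a)(v,u)=\kappa\,v\odot u$.
Hence stable subspaces are unital subalgebras of $(\R^n,\odot)$, ideals
are ring ideals, and arrows are ring isomorphisms.
This gives the stated descriptions.

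A factor of $A$ has a basis of block indicators $e$, and $e\odot e=e$, so
it is not linear.
For $v\in A$, the map $u\mapsto v\odot u$ is a limit of linear
combinations of Jacobian blocks.
An endomorphism of the factor that commutes with all these maps is
diagonal in the basis of indicators, so its square is not $-1$.
Theorem~\ref{thm:main} therefore applies.
Finally, token-wise maps preserve partitions and commute with bijections
of blocks, so they are equivariant.
\end{proof}

Thus, in the presence of biases and layer normalisation, an MLP with any
continuous activation does not enlarge the set of approximable maps.
Also, every rank defect that no network can repair comes from tokens that
remain exactly equal.

On inputs with distinct tokens, equivariance has a concrete form.
Call a set $R$ of positions \emph{closed} if the outputs of each
component on $R$ depend only on its inputs on $R$.
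Let $\pi:R\to R'$ range over the bijections between closed sets that
commute with the restricted components.
A continuous $f$ is approximable exactly when, for every such $\pi$, the
rows satisfy
\[
  X_t=Y_{\pi(t)}\ \ (t\in R)
  \quad\Longrightarrow\quad
  f(X)_t=f(Y)_{\pi(t)}\ \ (t\in R).
\]
This covers any smooth mixer, including masked attention, convolutions
and state-space layers.

\subsection{Attention alone}

Linear, causal linear and softmax attention with scalar heads are the
components
\begin{gather*}
  F_{\rm lin}(q,k,v)_t=q_t\sum_{s}k_sv_s,\qquad
  F_{\rm cau}(q,k,v)_t=q_t\sum_{s\le t}k_sv_s,\\
  F_{\rm soft}(q,k,v)_t=\frac{\sum_se^{q_tk_s}v_s}{\sum_se^{q_tk_s}} .
\end{gather*}
Wider heads contain the scalar ones and have the symmetries listed below,
so they approximate the same maps.

\begin{proposition}[MLP-free attention]
\label{prop:attention}
Let $\Arch$ consist of $\one$ and one of these components, and let $f$ be
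continuous on a compact set $K\subset V^d$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item For $F_{\rm lin}$, the map $f$ is approximable if and only if
  $f(\theta X)=\theta f(X)$ whenever $\theta\in\Oone$ and
  $X,\theta X\in K$.
\item For $F_{\rm cau}$, it is approximable if and only if, for each $t$,
  row $t$ of $f(X)$ depends only on the first $t$ rows of $X$.
\item For $F_{\rm soft}$, suppose that no $X\in K$ has all its rows
  equal.
  Then $f$ is approximable if and only if $f(\pi X)=\pi f(X)$ whenever
  $\pi\in\Sn$ and $X,\pi X\in K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The stable subspaces are all the subspaces $A$ containing $\one$.
The blocks $\partial_vF_{\rm lin}=qk^\top$, with $q,k\in A$, span
$\End(A)$.
So $A$ is its own only factor and is not holomorphic.
It is not linear, because $F_{\rm lin}$ is a non-zero trilinear map on
it.
The non-zero arrows are the isometries that fix $\one$, and these extend
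to elements of $\Oone$.
Condition E1 follows from the stated condition by taking $\theta$ to be
the reflection across $A$.

(ii) The map $u\mapsto F_{\rm cau}(u,\one,\one)$ is
$D=\operatorname{diag}(1,\dots,n)$.
The vectors $D^j\one$ span $V$, so $V$ is the only stable subspace.
The Jacobian blocks span the lower triangular matrices.
Hence the ideals are the spaces of vectors that vanish on an initial
segment, and the factors are one-dimensional.
None is linear, since $\partial_q\partial_vF_{\rm cau}(e_t,e_t)=k_te_t$
for the standard basis vectors $e_t$.
An arrow preserves the classes of all $D^j\one$, so it is an identity.

(iii) Let the stable subspace $A$ contain a non-constant vector $k$, and
put $\mu_k(c)=\sum_se^{ck_s}k_s/\sum_se^{ck_s}$.
This function is bounded and not constant, so $\mu_k''(c)\ne0$ for some
$c$.
Since $F_{\rm soft}(q,k,k)_t=\mu_k(q_t)$,
\[
  \partial_q^2F_{\rm soft}(c\one,k,k)(v,u)=\mu_k''(c)\,v\odot u .
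\]
As in Proposition~\ref{prop:ln}, $A$ is the space of a partition, and the
algebra generated by the Jacobian blocks contains the multiplications by
elements of $A$.
It also contains $u\mapsto\bar u\one$, which is $\partial_vF_{\rm soft}$
at $q=0$.
Together these generate $\End(A)$.
So $A$ is its own only factor, and it is regular.

An arrow $\theta$ defined on $A$ fixes $\one$ and preserves means.
From $F_{\rm soft}(c\one,k,k)=\mu_k(c)\one$ it follows that
$\mu_{\theta k}=\mu_k$, so $\theta$ preserves $\odot$.
Thus $\theta$ matches blocks of equal size, and is the restriction of a
permutation.
Condition E1 follows from the stated condition by permuting within
blocks.
\end{proof}

\begin{remark}
Part~(i) agrees with the invariant theory of the orthogonal
group~\cite{villar}, and part~(iii) is a uniform counterpart of results
in~\cite{hu,marcotte}.
Linear attention confines all channels to the span of $\one$ and the
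input channels, so it never increases affine rank.
A causal mask or a softmax removes this confinement without an MLP.
For softmax attention the excluded inputs are those in the stable line
$\R\one$, on which $F_{\rm soft}(q,k,v)=v$.
This line is a linear factor.
\end{remark}

\subsection{Position gating}

The position-gated output projection (PG-OP) of~\cite{cirrincione}
multiplies the output of a head at position $t$ by
$\operatorname{sigmoid}(x_tW_g+p_tw_p+b_g)$, where $p_t$ is a fixed
positional encoding.

\begin{corollary}[Expressive power of PG-OP]
Let $\Arch$ contain biases, layer normalisation and unmasked softmax
attention.
Adding PG-OP yields the same approximable maps as adding the columns of
the positional encoding as constants.
If the $p_t$ are distinct, all continuous maps become approximable.
Gates with $w_p=0$ add nothing.
\end{corollary}

\begin{proof}
The gated head is a token-wise function of the head output, the input and
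those columns, so Proposition~\ref{prop:ln} approximates it.
The columns are not needed if $w_p=0$.
Conversely, take $v=\one$, $W_g=0$ and $b_g=0$, and differentiate at
$w_p=0$ to recover the columns.
If the $p_t$ are distinct, $V$ is the only stable subspace.
Averaging and entrywise multiplication make it irreducible, and the only
permutation that fixes the encoding is the identity.
\end{proof}

\section{Design Implication: The Symmetry That Must Be Broken}
\label{sec:three}

Let $\rho(x)=2\bar x\one-x$ be the reflection of the tokens about their
mean.

\begin{theorem}[Three Groups Theorem]
\label{thm:three}
Let $n\ge10$, and let $\Arch$ be a symmetry-complete architecture with
biases whose components commute with all permutations of the tokens.
Then its symmetry group is one of
\[
  \Sn,\qquad \Sn\times\{1,\rho\},\qquad \Oone,
\]
and all three occur.
If $\Arch$ is irreducible, it approximates every continuous
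permutation-equivariant map on every compact set of generating inputs if
and only if some component does not commute with $\rho$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (compactness).}
Every element of $G$ links the chart $(0,V,0)$ to itself.
By Lemma~\ref{lem:uniform}(ii) with $K=\{0\}$, the closed group $G$ is
bounded, hence compact.
It therefore preserves an inner product.
The $\Sn$-modules $\R\one$ and $\one^\perp$ are irreducible and
inequivalent.
So they are orthogonal for this inner product, which is a multiple of the
standard one on $\one^\perp$.
As $G$ fixes $\one$, it follows that $\Sn\subseteq G\subseteq\Oone$.

\textbf{Step 2 (infinite groups).}
The Lie algebra of $G$ is an $\Sn$-submodule of $\bigwedge^2\one^\perp$,
which is irreducible~\cite[Proposition~3.12]{fulton}.
If $G$ is infinite, it thus contains all rotations of $\one^\perp$.
It also contains a reflection, so $G=\Oone$.

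\textbf{Step 3 (finite groups).}
If $G$ is finite, its reflections generate an irreducible finite
reflection group $W\supseteq\Sn$ of rank $n-1\ge9$.
Every such group has type $A$, $B$ or $D$~\cite{humphreys}.

Suppose that the type is $B$ or $D$.
The transpositions are conjugate and do not all commute, so they are not
coordinate reflections.
Their roots $e_i-e_j$ therefore have the form $\pm b_s\pm b_t$ in some
orthonormal basis $b_1,\dots,b_{n-1}$ of $\one^\perp$.
The $n-1$ roots $e_1-e_j$ have pairwise inner product $1$.
So any two of them share exactly one basis vector, with the same sign.
Four or more pairwise intersecting two-element sets have a common
element.
These roots therefore involve $n$ different basis vectors, which is
impossible.

Hence $W$ has type $A_{n-1}$ and equals $\Sn$.
The group $G$ permutes the roots of $W$, and the automorphism group of
this root system is $\Sn\times\{\pm1\}$.
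On $\one^\perp$, the map $-1$ is $\rho$.

\textbf{Step 4 (all three occur).}
The proof of Proposition~\ref{prop:attention}(i) shows that every
architecture containing $\one$ and $F_{\rm lin}$ is symmetry-complete.
With nothing else, its group is $\Oone$.
With layer normalisation added, its group is $\Sn$, by
Proposition~\ref{prop:ln}.
Now add instead $x\mapsto\Pi\bigl((\Pi x)^{\odot3}\bigr)$, where
$\Pi x=x-\bar x\one$.
This component commutes with $\rho$.
Its value lies outside $\spn(\one,x)$ when $x$ has at least four distinct
entries, so it does not commute with all of $\Oone$.

\textbf{Step 5 (the test).}
If $\rho\notin G$ then $G=\Sn$, and the conclusion follows from
Corollary~\ref{cor:tri}, whose first two cases are excluded by
regularity.
Suppose that $\rho\in G$, and consider the generating inputs
$X=(e_1,\dots,e_n)$ and $\rho X$.
The entrywise square of the first column is permutation-equivariant.
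It is not approximable on these two inputs, because
$\rho(e_1\odot e_1)$ has a negative entry and $\rho e_1\odot\rho e_1$ has
none.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Relationship with Dong et al}
The collapse in~\cite{dong} describes the dynamics of a stack without
skip connections, at given weights.
The present results describe what remains impossible for all weights once
skip connections are available.
Collapse at initialisation, collapse in width and entropy collapse are
quantitative phenomena, and the groupoid does not measure them.

\paragraph{Scope of the model}
The theorem allows unbounded depth, unbounded weights and free linear
maps on the channels.
A component that is redundant in this sense may still save depth or ease
training, and nothing here suggests that removing the MLP is efficient.
On the other hand, \S\S\ref{sec:groupoid}--\ref{sec:main} use only that
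$V$ is a finite-dimensional real vector space.
They apply equally to pixels, to pair representations and to vector-valued
features.

\section{Directions for further work}
\label{sec:open}

\paragraph{Architectures that are not symmetry-complete}
Theorem~\ref{thm:main}(b) shows that a linear or holomorphic factor
imposes constraints beyond symmetry, but it does not list them all.
The first case to consider is causal softmax attention without
normalisation, whose first token is a linear factor on every input.

\paragraph{Depth and width}
The proof gives no bound on depth, since it relies on compactness and on
the Stone--Weierstrass theorem.
It is also open whether the $2n$ working channels can always be replaced
by a number independent of $n$.

\paragraph{Non-smooth mixers}
Continuous token-wise activations are covered in the setting of
Proposition~\ref{prop:ln}.
Mixers that are not $C^2$, such as sparsemax or top-$k$ attention, are
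not covered.

\section{Conclusion}
\label{sec:conclusion}

Every set of $C^2$ components has a symmetry groupoid, and every network
built from those components respects it.
The converse, for uniform approximation, holds exactly when the
architecture has no linear or holomorphic factor.
All architectures with biases and layer normalisation meet this
condition.
For them, a further component enlarges the set of approximable maps if
and only if it fails to respect the groupoid, which turns the
symmetry-breaking principle of~\cite{cirrincione} into a theorem.

\begin{thebibliography}{99}
\small

\bibitem{agrachev}
A.~Agrachev and C.~Letrouit.
Generic controllability of equivariant systems and applications to
particle systems and neural networks. arXiv preprint, 2024.

\bibitem{azizian}
W.~Azizian and M.~Lelarge.
Expressive power of invariant and equivariant graph neural networks.
\emph{ICLR}, 2021.

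\bibitem{baker}
K.~A. Baker and A.~F. Pixley.
Polynomial interpolation and the Chinese remainder theorem for algebraic
systems. \emph{Math. Z.} 143, 1975.

\bibitem{cheng}
J.~Cheng, T.~Lin, Z.~Shen and Q.~Li.
A unified framework for establishing the universal approximation of
transformer-type architectures. \emph{NeurIPS}, 2025.

\bibitem{cirrincione}
G.~Cirrincione.
Rank, head-channel non-identifiability, and symmetry breaking: a precise
analysis of representational collapse in Transformers.
arXiv:2604.23681, 2026.

\bibitem{dong}
Y.~Dong, J.-B. Cordonnier and A.~Loukas.
Attention is not all you need: pure attention loses rank doubly
exponentially with depth. \emph{ICML}, 2021.

\bibitem{fulton}
W.~Fulton and J.~Harris.
\emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{geuchen}
P.~Geuchen, T.~Jahn and H.~Matt.
Universal approximation with complex-valued deep narrow neural networks.
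arXiv preprint, 2023.

\bibitem{hagemann}
J.~Hagemann and C.~Herrmann.
Arithmetical locally equational classes and representation of partial
functions. \emph{Colloq. Math. Soc. J\'anos Bolyai} 29, 1982.

\bibitem{hu}
J.~Y.-C. Hu et al.
Universal approximation with softmax attention. arXiv preprint, 2025.

\bibitem{humphreys}
J.~E. Humphreys.
\emph{Reflection Groups and Coxeter Groups}. Cambridge University Press,
1990.

\bibitem{kaplansky}
I.~Kaplansky.
The structure of certain operator algebras.
\emph{Trans. Amer. Math. Soc.} 70, 1951.

\bibitem{kidger}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks. \emph{COLT}, 2020.

\bibitem{lam}
T.~Y. Lam.
\emph{A First Course in Noncommutative Rings}, 2nd ed. Springer, 2001.

\bibitem{marcotte}
S.~Marcotte and J.~Bruna.
Universal interpolation for deep residual self-attention networks.
arXiv:2610.01981, 2026.

\bibitem{ni}
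Y.~Ni, Y.~Guo, J.~Jia and L.~Huang.
On the nonlinearity of layer normalization. \emph{ICML}, 2024.

\bibitem{pacini}
M.~Pacini et al.
On universality of deep equivariant networks. arXiv preprint, 2025.

\bibitem{prolla}
J.~B. Prolla.
\emph{Approximation of Vector Valued Functions}. North-Holland, 1977.

\bibitem{razmyslov}
Yu.~P. Razmyslov.
\emph{Identities of Algebras and Their Representations}.
American Mathematical Society, 1994.

\bibitem{stewart}
I.~Stewart, M.~Golubitsky and M.~Pivato.
Symmetry groupoids and patterns of synchrony in coupled cell networks.
\emph{SIAM J. Appl. Dyn. Syst.} 2, 2003.

\bibitem{villar}
S.~Villar, D.~W. Hogg, K.~Storey-Fisher, W.~Yao and B.~Blum-Smith.
Scalars are universal: equivariant machine learning, structured like
classical physics. \emph{NeurIPS}, 2021.

\bibitem{voigtlaender}
F.~Voigtlaender.
The universal approximation theorem for complex-valued neural networks.
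\emph{Appl. Comput. Harmon. Anal.} 64, 2023.

\bibitem{yun}
C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~J. Reddi and S.~Kumar.
Are Transformers universal approximators of sequence-to-sequence
functions? \emph{ICLR}, 2020.

\end{thebibliography}

\end{document}
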